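# Multiscale stabilization of Benders decomposition: bounded path length in a nearly optimal number of iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** Stabilized Benders methods aim to keep the iterates from oscillating and to save iterations. We show that both aims can be guaranteed at once. We consider a convex value function and a master problem with $n$ integer and $d$ continuous variables. We assume that a $d$-dimensional ball of nearly optimal points, of known radius $s\le 1$, lies within a known distance $R\ge1$ of the starting point, and we put $L=\ln(3R/s)$. We give a method whose iterates travel a total Euclidean distance $\tilde O(2^n\sqrt{d+1})\,R$, whatever the accuracy, and which stops after $\tilde O(2^n(d+1)(L+d))$ iterations. Here $\tilde O$ hides factors polynomial in $n$ and $\ln(d+2)$. For large $R$ and $L\ge d$, both bounds are optimal among deterministic methods, up to such factors. For $L<d$, a variant takes $\tilde O(2^n(d+1)L)$ iterations and travels $\tilde O(2^n(d+1))\,R$. In contrast, the quadratically stabilized method can travel $\Omega(R^{3/2})$ with three integer variables. Our bounds count subproblems and distance, not the work of choosing the iterates.

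**Keywords** Benders decomposition · stabilization · cutting-plane methods · mixed-integer programming · oracle complexity · convex body chasing · lattice width

## 1 Introduction

Benders decomposition (Benders, 1962; Geoffrion, 1972) minimizes a convex value function over a set of master variables, some of which are usually integer. At each iteration, a master problem proposes a point and a subproblem answers with a cut. The successive proposals may jump across the feasible set, and this behavior is commonly blamed for slow convergence.

A remedy for mixed-integer masters was proposed by (Zaourar and Malick, 2014). Following the level method of (Lemaréchal et al, 1995), their master returns the admissible point closest to a stability center. They prove convergence and report fewer iterations on network design and hub location problems. Related schemes appear in (de Oliveira, 2016; van Ackooij et al, 2016; Göke et al, 2022). Two questions lie behind these works: how stable can a Benders method be, and what does stability cost in iterations? We measure stability by the *path length*, the sum of the distances between consecutive iterates. It accounts both for large steps and for persistent small oscillations.

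The known guarantees come from two separate lines of research. The first counts iterations. With $d$ continuous variables and no integer ones, the center-of-gravity method needs $O(dL)$ iterations, where $L$ is the logarithm of the inverse accuracy, and this is optimal at high accuracy (Nemirovski and Yudin, 1983). With $n$ additional integer variables, the centerpoint method needs $O(2^n(d+1)(n+d)L)$ iterations, and the lower bound has order $2^n(d+1)L$ (Basu and Oertel, 2017; Basu, 2023; Basu et al, 2023). The resulting bounds on path length grow with $L$. Centers of gravity can indeed travel an unbounded distance inside a bounded set (Bansal et al, 2018).

The second line measures movement. In convex body chasing (Friedman and Linial, 1993), a player must follow a sequence of convex sets. For nested sets in a ball of radius $R$ of $\mathbb R^d$, bounded path length was obtained by (Bansal et al, 2018). The bound was reduced to $O(d\ln d)R$ by (Argue et al, 2019) and to $O(\sqrt{d\ln d})R$ by (Bubeck et al, 2020); see also (Preprint, 2026). These guarantees concern distance, not the number of cuts needed to reach a given accuracy, and the points chosen are not integer. For a player confined to $\{0,1\}^n$, an exponential lower bound was observed by (Albers and Quedenfeld, 2021). Alternating between methods of the two kinds does not combine their guarantees, since every switch may cost a jump of order $R$.

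This paper gives one method with both guarantees. Suppose that a $d$-dimensional ball of nearly optimal points, of known radius $s$, lies within a known distance $R$ of the starting point, and let $L=\ln(3R/s)$. Our method calls the subproblem only at mixed-integer points and achieves

$$
\text{path length }\ \tilde O\big(2^n\sqrt{d+1}\big)R\qquad\text{in}\qquad \tilde O\big(2^n(d+1)(L+d)\big)\ \text{ iterations.}
$$

Throughout, $\tilde O$ hides factors polynomial in $n$ and $\ln(d+2)$. For large $R$ and $L\ge d$, no deterministic method improves either bound by more than such a factor. To our knowledge, this combination is new even for $n=0$. The result is in the oracle model: we allow exact computations on the set defined by the cuts.

We use several known tools. Gaussian centroids of padded sets come from (Bubeck et al, 2020), recursion at a smaller scale from (Argue et al, 2019), slicing along a direction of minimal lattice width from (Lenstra, 1983), and parity arguments from (Doignon, 1973). We add two ingredients. One reduces the problem to $\tilde O(2^n)$ affine subspaces in which integer points are abundant. The other is a schedule of nested trust regions under which local cuts are, in an amortized sense, as productive as global ones.

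Section 2 sets up the framework and shows that a single quadratic term does not bound the path length. Section 3 describes the method and Section 4 analyzes it. Section 5 gives the lower bounds and a consequence for convex body chasing.

## 2 Benders decomposition from a geometric point of view

We describe a Benders method as a rule for choosing points in a shrinking convex set. We then examine the quadratic rule on an example and collect three geometric lemmas.

### 2.1 Framework and assumptions

Let $n+d\ge1$ and put
$$m:=n+d+1,\qquad \Lambda:=\mathbb Z^n\times\mathbb R^d .$$
We denote by $\pi$ the projection onto the first $n$ coordinates and by $B(c,r)$ a closed Euclidean ball. The problem is
$$
v^*:=\inf_{y\in Y}v(y),\qquad Y=Y_0\cap\Lambda,
$$
where $Y_0$ is a known closed convex set and $v$ is the value function of the subproblem. We fix a tolerance $\varepsilon>0$ and an oracle error $\eta\ge0$.

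**Assumptions**

(i) The function $v$ is closed and convex, with domain $V$, and $v^*$ is finite.

(ii) At $y\in Y\cap V$, an oracle returns $v_y\in[v(y)-\eta,v(y)]$ and $g_y$ such that $v(y')\ge v_y+g_y^\top(y'-y)$ for all $y'\in Y$. At $y\in Y\setminus V$, it returns a closed halfspace that contains $V$ but not $y$.

(iii) We know $y_0$, $R\ge1$ and $s\in(0,1]$ such that $Y\cap B(y_0,R)$ contains a set $\{z^*\}\times B(x^*,s)$ on which $v\le v^*+\varepsilon/2$. If $d=0$, this set is a point and we take $s=1$.

The oracle is that of (Zaourar and Malick, 2014). Assumption (iii) is the usual kind of condition in complexity estimates. For instance, if $v$ is Lipschitz on an optimal fiber that contains a feasible ball, shrinking that ball towards an optimal solution gives $s$ proportional to $\varepsilon$. We put $L:=\ln(3R/s)\ge1$.

An *iteration* is one oracle call. The *path length* of the iterates $y_1,y_2,\dots\in Y$ is $\sum_{i\ge1}\|y_i-y_{i-1}\|$.

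At any moment, let $v^{\rm up}$ be the smallest value returned so far. Let $\check K$ be the set of points of $Y_0\cap B(y_0,R)$ that satisfy all feasibility cuts and all the level constraints
$$v_{y_i}+g_{y_i}^\top(y-y_i)\le v^{\rm up}-\varepsilon/2\qquad (y_i\in V).$$
We discard the fibers that are too small, and keep
$$
K:=\{y\in\check K:\ \{\pi(y)\}\times B(x,s)\subseteq \check K\ \text{ for some }x\in\mathbb R^d\}. \tag{1}
$$
The pairs $(z,x)$ with $\{z\}\times B(x,s)\subseteq\check K$ form a compact convex set, so $K$ is compact and convex. It decreases with time and contains no past iterate.

The condition $K\cap\Lambda=\emptyset$ is a valid stopping test. When it holds, some point $y$ of the ball in (iii) lies outside $\check K$. This point satisfies the feasibility cuts, so it violates a level constraint. Hence $v^{\rm up}-\varepsilon/2<v(y)\le v^*+\varepsilon/2$, and the iterate $\hat y$ attaining $v^{\rm up}$ satisfies
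$$
v(\hat y)\le v^*+\varepsilon+\eta. \tag{2}
$$
What remains is to choose each iterate in $K\cap\Lambda$.

### 2.2 An example where the quadratic stabilization oscillates

Algorithm 2 of (Zaourar and Malick, 2014) projects a stability center onto the points of $Y$ that satisfy the feasibility cuts and a level constraint. A feasibility cut changes neither the center nor the level.

*Example 1.* Let $h\ge2$ be an integer, $a_0=0$, and $a_i=((-1)^ih,\ h^2+2i)$ for $1\le i\le h^2$. The norms $\|a_i\|$ increase strictly, and
$$
a_i^\top(a_j-a_i)\ge-2h^2+2(h^2+2i)>0\qquad(1\le i<j). \tag{3}
$$
Write $y=(y',y'')\in\mathbb R^2\times\mathbb R$ and take $Y=\mathbb Z^3\cap([-3h^2,3h^2]^2\times[0,1])$. Let $V$ be the segment from $0$ to $(a_{h^2},1)$, with $v(y)=1-2y''$ on $V$.

Start at the center $0$, with subgradient $(0,0,-2)$, lower bound $-1$ and tolerance $\varepsilon<2$. The level lies in $(-1,1)$, so the level constraint forces $y''=1$, and the master returns $(a_0,1)$. At $(a_{i-1},1)$, let the oracle return
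$$a_i^\top y'\ge\|a_i\|^2y''.$$
This cut is valid for $V$ by (3), and it removes $(a_{i-1},1)$. The point with $y''=1$ closest to $0$ that satisfies it is $(a_i,1)$. By (3), this point also satisfies the earlier cuts, so it is the next iterate.

The method thus makes at least $h^2$ iterations and travels at least $2h(h^2-1)$, although $Y\subseteq B(0,R)$ with $R=5h^2$. These quantities have orders $R$ and $R^{3/2}$. Theorem 1 below gives $O(\ln R)$ and $O(R)$.

### 2.3 Flats, widths and centroids

A *flat of rank $k$* is a set $F=(z+E)\times\mathbb R^d$, where $z\in\mathbb Z^n$ and the *direction* $E$ is a $k$-dimensional subspace spanned by integer vectors. Recall that $E\cap\mathbb Z^n$ is a direct summand of $\mathbb Z^n$. We normalize the Lebesgue measure $\operatorname{vol}_F$ on $F$ so that $E\cap\mathbb Z^n$ has covolume one in $E$. If $F$ is a point, it has volume one.

For $u\in\mathbb Z^n$, write $u(y)=u^\top\pi(y)$. For a nonempty compact convex set $A\subseteq F$, define
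$$
\operatorname{wd}_u(A):=\max_Au-\min_Au,\qquad w_F(A):=\inf\{\operatorname{wd}_u(A):u\in\mathbb Z^n,\ u\notin E^\perp\}.
$$
The number $w_F(A)$ is the *lattice width*. It is $+\infty$ in rank zero, and we set $w_F(\emptyset)=0$. If $k\ge1$ and $w_F(A)>0$, then $\pi(A)$ has dimension $k$ by Dirichlet's approximation theorem, and the infimum is attained.

We use three classical facts.

- **(F1)** A convex body of $\mathbb R^k$ without integer points has lattice width at most $k^{5/2}$ (Barvinok, 2002, Chap. VII). Thus $w_F(A)\ge m^3$ implies $A\cap\Lambda\ne\emptyset$.
- **(F2)** For a log-concave probability density, every halfspace containing the centroid has mass at least $1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007).
- **(F3)** A Gaussian law with covariance $\sigma^2I$, conditioned on a convex set of positive volume, has covariance at most $\sigma^2I$ (Brascamp and Lieb, 1976).

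The next three lemmas are proved in the Appendix.

**Lemma 1 (Motion of Gaussian centroids)** *Let $\mu$ have density $\exp(-a\|y-c\|^2/(2r^2))$ on a flat $F$, with $a,r>0$. Let $D_1\supseteq\dots\supseteq D_q$ be compact convex subsets of $F$ of positive volume, with $\mu$-centroids $p_1,\dots,p_q$. Then*
$$
\sum_{i<q}\|p_{i+1}-p_i\|\le r\sqrt{\frac{2(q-1)}a\,\ln\frac{\mu(D_1)}{\mu(D_q)}} .
$$

**Lemma 2 (Central points)** *Let $A\subseteq F$ be compact and convex, with positive volume and $w_F(A)\ge8m^5$. Let $\mu$ have density $e^{-\phi}$ on $A$, where $\phi$ is convex and $0\le\phi\le m^2/2$. Let $p$ be its centroid and $\tau=1/(8m^2)$. Then $(1-\tau)p+\tau A$ contains a point $y\in\Lambda$. For any such $y$, every compact convex set $A'\subseteq A\setminus\{y\}$ satisfies $\mu(A')\le\frac34\mu(A)$.*

We call such a point a *central point* of $A$ for $\phi$.

**Lemma 3 (Central slices)** *Let $F$ have rank $k\ge1$, and let $A\subseteq F$ be compact and convex with $w:=w_F(A)\ge8$. Let $u$ attain this width, and let $h$ be an integer nearest to the midpoint of $u(A)$. Then $F':=\{y\in F:u(y)=h\}$ is a flat of rank $k-1$. Every compact convex set $A'\subseteq A$ with $w_F(A')\ge0.9\,w$ satisfies*
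$$
w_{F'}(A'\cap F')\ge\frac w8,\qquad \frac{3^{-m}}w\le\frac{\operatorname{vol}_{F'}(A'\cap F')}{\operatorname{vol}_F(A')}\le\frac{2m}w .
$$

## 3 Multiscale stabilization of the algorithm

The method has two loops. The outer loop selects a flat on which $K$ has large lattice width. The inner loop, which we call a *run*, generates cuts in that flat until the width becomes small.

A run uses nested trust regions, each with its own stability center. A center stays fixed until the cuts invalidate its region, so long moves are rare. The danger is that cuts generated in a very small region say little about the rest of $K$. We will bound this loss for each region. Each region then makes enough cuts, before opening smaller ones, to pay for their losses. Algorithm 1 assembles the components described below.

*Parameters.* Put
$$
\rho:=c_0m^{-7},\qquad \lambda:=\lceil m\ln(1/\rho)\rceil,\qquad N:=13\lambda,
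$$
where $c_0\in(0,1]$ is an absolute constant such that
$$
40N^3\sqrt\rho\le1\qquad\text{for all }m\ge2. \tag{4}
$$
Such a constant exists because $N^3\sqrt\rho=O\big(\sqrt{c_0/m}\,\ln^3(m/c_0)\big)$. We also put
$$
t_k:=(8/\rho)^{k+1},\qquad T:=\lceil t_n/\rho\rceil,\qquad b_j:=20j\lambda N .
$$

*Choice of the flat.* A flat $F$ of rank $k$ is *wide* if $w_F(K\cap F)\ge2^{n-k}T$. Every flat of rank zero that meets $K$ is wide, so a wide flat exists until the stopping test holds.

Take a wide flat of largest rank $k$, and let $E$ be its direction. The flats of direction $E$ are the elements of the lattice $\mathbb Z^n/(E\cap\mathbb Z^n)\cong\mathbb Z^{n-k}$. Let $X_E$ be the set of those that are wide; it is finite by the proof of Lemma 4. We select
$$
F\in X_E\quad\text{maximizing}\quad|X_E\cap(2F-X_E)|, \tag{5}
$$
where the operations are those of the quotient lattice.

*Trust regions.* A run builds a tree. A node $\nu$ has a flat $F_\nu$, a compact convex region $W_\nu\subseteq F_\nu$, and a ball $B(c_\nu,r_\nu)$ containing $W_\nu$. These data are fixed when the node is created. The quantities
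$$A_\nu:=K\cap W_\nu,\qquad w_\nu:=w_{F_\nu}(A_\nu)$$
always refer to the current set $K$.

The root has the selected flat $F$, the region $F\cap B(y_0,R)$ and the ball $B(y_0,R)$. It is *alive* as long as $w_{\rm root}\ge T$. Any other node is alive as long as its parent is alive and its own condition, (6) or (7) below, holds. Since $K$ decreases, a dead node stays dead.

*Ball children.* Let $\nu$ be alive, with a flat of rank $k$ and $w_\nu\ge t_k/\rho$. Let $p$ be the centroid of the padded set
$$D:=\{y\in F_\nu:\operatorname{dist}(y,A_\nu)\le2\rho r_\nu\}$$
for the density $\exp(-\lambda\|y-c_\nu\|^2/(2r_\nu^2))$. This weight plays the role of the quadratic stabilizing term. The child has the same flat, the ball $B(p,4\rho r_\nu)$ and the region $W_\nu\cap B(p,4\rho r_\nu)$. Its condition is
$$
w_\nu\ge t_k/\rho\quad\text{and}\quad\operatorname{dist}(p,A_\nu)\le2\rho r_\nu. \tag{6}
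$$

*Slice children.* If $w_\nu<t_k/\rho$, a smaller ball might contain too few integer points, so we reduce the rank instead. Let $w$ be the present value of $w_\nu$, and let $F'$ be the flat given by Lemma 3 for $A_\nu$. The child has the flat $F'$, the region $W_\nu\cap F'$ and the same ball as $\nu$. Its condition is
$$
w_\nu\ge0.9\,w. \tag{7}
$$

**Algorithm 1** Multiscale Benders method

1. While $K\cap\Lambda\ne\emptyset$: select $F$ by (5), create its root, and call Visit(root).
2. Return the iterate attaining $v^{\rm up}$.

**Procedure** Visit($\nu$), for a node of depth $j$ and rank $k$ (the root has depth $0$)

1. Repeat $b_j$ times, stopping early if $\nu$ dies: call the oracle at a central point of $A_\nu$ for $\phi=0$, and update $K$.
2. While $\nu$ is alive: create a ball child if $w_\nu\ge t_k/\rho$ and a slice child otherwise, and call Visit on this child.

*Single-scale variant.* When $L\le m$, we also consider a simpler run. As long as $w_F(K\cap F)\ge T$, it calls the oracle at a central point of $K\cap F$ for
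$$\phi(y)=mL\,\|y-y_0\|^2/(2R^2).$$
The outer loop is unchanged.

## 4 Complexity analysis of the multiscale Benders method

### 4.1 Complexity result

We state the main theorem first and prove it after a series of lemmas.

**Theorem 1 (Path length and iterations)** *Suppose that Assumptions (i)–(iii) hold, and put $P:=2^n(1+n^2\ln m)$. There is an absolute constant $C$ with the following properties.*

*(a) Algorithm 1 returns an $(\varepsilon+\eta)$-solution, with*
$$
\text{iterations}\le C\,P\,m\,(L+m\ln^2m),\qquad \text{path length}\le C\,P\sqrt{m\ln m}\;R .
$$

*(b) If $L\le m$, the single-scale variant returns an $(\varepsilon+\eta)$-solution, with*
$$
\text{iterations}\le C\,P\,mL,\qquad \text{path length}\le C\,P\sqrt{mL}\;R .
$$

Since $m\le(n+1)(d+1)$, part (a) gives the bounds announced in the introduction.

*Remark 1* **(All accuracies)** Use (a) when $L\ge d$ and (b) otherwise. The number of iterations is then always $\tilde O(2^n(d+1)L)$, and the path length is always $\tilde O(2^n(d+1))R$. When $L\ge d$, the path length is $\tilde O(2^n\sqrt{d+1})R$.

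*Remark 2* **(Continuous masters)** For $n=0$ and $d\ge2$, the method takes $O(dL+d^2\ln^2d)$ iterations and travels $O(\sqrt{d\ln d})R$. At high accuracy, it therefore has the iteration bound of the center-of-gravity method and the movement bound of (Bubeck et al, 2020), both up to absolute constants.

### 4.2 Complexity proof

We first count the runs. We then fix one run and study its nodes, its path length and its iterations.

**Lemma 4 (Number of runs)** *Let $M:=2^nT$. The outer loop starts at most $2^{n+1}(1+2n\ln M)$ runs.*

*Proof* A flat that is not wide never becomes wide. Fix $k$, and consider the first moment at which a flat of rank $k$ is selected. No flat of larger rank is wide. We draw two consequences about the wide flats of rank $k$ at this moment.

First, let $F=(z+E)\times\mathbb R^d$ and $F'=(z'+E')\times\mathbb R^d$ be two of them, with $z\equiv z'\pmod2$. The flat $F''$ of direction $E+E'$ through the integer point $(z+z')/2$ satisfies
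$$
K\cap F''\supseteq\tfrac12(K\cap F)+\tfrac12(K\cap F'). \tag{8}
$$
The function $\operatorname{wd}_u$ is additive under Minkowski sums, and a vector outside $(E+E')^\perp$ lies outside $E^\perp$ or outside $E'^\perp$. Hence $w_{F''}(K\cap F'')\ge2^{n-k-1}T$. If $E\ne E'$, then $F''$ is a wide flat of larger rank, which is impossible. So each parity class of $\mathbb Z^n$ is met by wide flats of rank $k$ of at most one direction.

Let $q_E$ be the number of parity classes of the quotient lattice that meet $X_E$. Each of them corresponds to $2^k$ parity classes of $\mathbb Z^n$, all met by a flat of $X_E$. Therefore
$$
\sum_Eq_E\le2^{n-k}. \tag{9}
$$

Second, distinct elements of $X_E$ are not congruent modulo $M$. Otherwise they would pass through points $z$ and $z+Mh$, with $h\in\mathbb Z^n\setminus E$. Consider the flat $F''$ of direction $E+\mathbb Rh$ containing both, and an integer vector $u\notin(E+\mathbb Rh)^\perp$. If $u\notin E^\perp$, then $\operatorname{wd}_u(K\cap F'')\ge2^{n-k}T$. If $u\in E^\perp$, then $\operatorname{wd}_u(K\cap F'')\ge M|u^\top h|\ge M$. So $F''$ would be wide of rank $k+1$. It follows that $|X_E|\le M^n$.

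Now follow one direction $E$ as $X_E$ decreases. By (8) with $E=E'$, at all times $X_E$ contains the midpoint of any two of its elements of equal parity. There are at least $|X_E|^2/q_E$ ordered pairs of equal parity, so some element is the midpoint of at least $|X_E|/q_E$ of them. Thus the flat $F$ selected by (5) satisfies
$$|X_E\cap(2F-X_E)|\ge|X_E|/q_E.$$
After the run, $F$ is no longer wide. Hence, for each $G$ in this intersection, $G$ or $2F-G$ is no longer wide. The run therefore multiplies $|X_E|$ by at most $1-1/(2q_E)$.

So at most $1+2q_E\,n\ln M$ runs have direction $E$. Summing over the directions with $q_E\ge1$ by (9), and then over $k$, gives the result. □

We now fix a run of Algorithm 1 and write $\Phi_\nu:=\ln\operatorname{vol}_{F_\nu}(A_\nu)$.

**Lemma 5 (Living nodes)**

*(i) A living node of rank $k$ has $w_\nu\ge t_k$. If it is the root or a slice child, then $w_\nu\ge t_k/\rho$.*

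*(ii) While the root is alive, $\Phi_{\rm root}$ stays in a fixed interval of length $mL$.*

*(iii) While a node $\nu$ of depth $j$ is alive, $\Phi_\nu-\Phi_{\rm root}$ stays in a fixed interval of length $j\lambda$.*

*Proof* We start with (ii). Let the root have flat $F$, direction $E$ and rank $k$, and put $A=K\cap F$. Since $T\ge m^3$, (F1) applied to the translates of $\pi(A)$ shows that $\pi(A)+(E\cap\mathbb Z^n)$ covers $\pi(F)$. So $\pi(A)$ has normalized volume at least one. This volume is at most $(2R)^k$, because a sublattice of $\mathbb Z^n$ has Euclidean covolume at least one. By (1), every nonempty fiber of $A$ contains a ball of radius $s$, and it lies in a ball of radius $R$. Thus $\Phi_{\rm root}$ stays in an interval of length $k\ln(2R)+d\ln(R/s)\le mL$.

We prove (i) and (iii) by induction on the depth. They hold at the root, since $T\ge t_n/\rho$. Let $\nu'$ be a living child of a node $\nu$ of rank $k$.

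Suppose that $\nu'$ is a ball child. By (6), some $a\in A_\nu$ satisfies $\|a-p\|\le2\rho r_\nu$. Since $A_\nu$ has diameter at most $2r_\nu$,
$$
a+\rho(A_\nu-a)\subseteq A_{\nu'}\subseteq A_\nu .
$$
Hence $w_{\nu'}\ge\rho w_\nu\ge t_k$ and $-\lambda\le\Phi_{\nu'}-\Phi_\nu\le0$.

Suppose that $\nu'$ is a slice child. At its creation we had $t_k\le w<t_k/\rho$, so $k\ge1$ and Lemma 3 applies. With (7), it gives $w_{\nu'}\ge t_k/8=t_{k-1}/\rho$. It also confines $\Phi_{\nu'}-\Phi_\nu$ to a fixed interval of length $m\ln3+\ln(2m)\le\lambda$. □

Since $t_k\ge8m^5$, Lemma 5 shows that the central points required by the algorithm exist. Moreover, every child is alive when it is created, so it makes at least one iteration.

**Lemma 6 (Children of a node)** *Every node $\nu$ has at most $N$ children. The centers $p_1,p_2,\dots$ of its ball children satisfy $\sum_i\|p_{i+1}-p_i\|\le7\sqrt\lambda\,r_\nu$.*

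*Proof* Let $D_1\supseteq\dots\supseteq D_q$ be the padded sets used for the first $q$ ball children, and let $\mu$ be the Gaussian measure of $\nu$. When child $i+1$ is created, $\nu$ is alive and $w_\nu\ge t_k/\rho$. So child $i$ died through the second condition in (6), which means that $p_i\notin D_{i+1}$. By (F2),
$$\mu(D_{i+1})\le(1-1/e)\,\mu(D_i).$$
Each $D_i$ contains a ball of $F_\nu$ of radius $2\rho r_\nu$. It lies in $B(c_\nu,2r_\nu)$, where the density is between $e^{-2\lambda}$ and $1$. Hence
$$\mu(D_q)/\mu(D_1)\ge\rho^me^{-2\lambda}\ge e^{-3\lambda}.$$
This gives $q-1\le7\lambda$, and Lemma 1 bounds the motion of the centers by $\sqrt{42\lambda}\,r_\nu$.

Slice children are created only when $t_k\le w_\nu<t_k/\rho$. Between two creations, $w_\nu$ is multiplied by less than $0.9$. Their number is therefore at most $1+10\ln(1/\rho)\le1+5\lambda$. The total is at most $2+12\lambda\le N$. □

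**Lemma 7 (Path length of a run)** *The iterates of a run have path length at most $8\sqrt\lambda\,R$.*

*Proof* By Lemma 5(i), the root and the slice children have only ball children. So a node of depth $j$ has $r_\nu\le(4\rho)^{j/2}R$. By Lemma 6, there are at most $N^j$ such nodes.

Assign each pair of consecutive iterates to the deepest node whose subtree produces both. A node $\nu$ of depth $j\ge1$ receives at most $b_j+N\le2jN^2$ pairs, and both points of each pair lie in $B(c_\nu,r_\nu)$. Put $\theta:=2N\sqrt\rho$, which is at most $1/2$ by (4). The pairs not assigned to the root contribute at most
$$
4N^2R\sum_{j\ge1}j\theta^j\le16N^2\theta R=32N^3\sqrt\rho\,R .
$$
A pair assigned to the root comes from two consecutive ball children, so its length is at most $\|p_{i+1}-p_i\|+8\rho R$. By Lemma 6, these pairs contribute at most $(7\sqrt\lambda+8\rho N)R$. By (4), the total is at most $(7\sqrt\lambda+1)R$. □

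The bound $N^j$ on the number of nodes is too weak to count iterations. The next lemma uses the choice of $b_j$ instead.

**Lemma 8 (Iterations of a run)** *A run ends after at most $8mL+10\lambda N$ iterations.*

*Proof* Consider the run up to its $I$-th iteration. Let $\nu$ be a node of depth $j_\nu\ge1$ that has made $I_\nu\ge1$ of these iterations in Step 1 of its own visit. They are consecutive, and $\nu$ is alive at the start of each.

Let $\Delta_\nu$ be the decrease of $\Phi_{\rm root}$ between the start of the first and the start of the last of them. By Lemma 2, $\Phi_\nu$ decreases during this period by at least $(I_\nu-1)\ln(4/3)\ge(I_\nu-1)/4$. Lemma 5(iii) gives $\Delta_\nu\ge(I_\nu-1)/4-j_\nu\lambda$, and therefore
$$
I_\nu\le4\Delta_\nu+5j_\nu\lambda. \tag{10}
$$
These periods are disjoint and lie within the life of the root. Lemma 5(ii) thus gives $\sum_\nu\Delta_\nu\le mL$.

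It remains to sum the losses $5j_\nu\lambda$. The children of the root lose at most $5\lambda N$ in total. A node of depth $j\ge1$ has children only if it has made all its $b_j$ iterations, and its children lose at most
$$5(j+1)\lambda N\le b_j/2 .$$
So the nodes of depth at least two lose at most $I/2$ in total. Summing (10) yields
$$I\le4mL+5\lambda N+I/2,$$
which is the stated bound. Every new child makes an iteration at once, so the tree is finite and the run ends. □

*Proof (of Theorem 1)* We have $\lambda=O(m\ln m)$ and $\ln M=O((n+1)\ln m)$. By Lemma 4, there are $O(P)$ runs. Reaching the first iterate of a run costs at most $2R$. Lemmas 7 and 8 then give the bounds in (a), and (2) gives the accuracy.

For (b), consider the first $q$ iterations of a single-scale run on a flat $F$. Let $D_i$ be the set $K\cap F$ before iteration $i$, and let $\mu$ have density $e^{-\phi}$. On these sets, $0\le\phi\le mL/2\le m^2/2$. The proof of Lemma 5(ii) applies unchanged and gives
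$$\ln\big(\mu(D_1)/\mu(D_q)\big)\le\tfrac32mL.$$
By Lemma 2, $q-1\le6mL$. By Lemma 1 with $a=mL$ and $r=R$, the centroids travel at most $\sqrt{18mL}\,R$. Each iterate lies within $2\tau R=R/(4m^2)$ of its centroid, which adds at most $(q-1)R/(2m^2)\le3R$. Lemma 4 and (2) conclude as before. □

## 5 Optimality of the bounds

### 5.1 Lower bounds

The iteration bound below is known (Basu, 2023); we include its short proof for our setting. The length bound combines the cube construction of (Friedman and Linial, 1993) with the deletion of vertices used by (Albers and Quedenfeld, 2021), applied fiber by fiber as in (Basu et al, 2023).

**Theorem 2 (Lower bounds)** *Let $n+d\ge2$, $R\ge4\sqrt m$ and $s\in(0,1]$, with $s=1$ if $d=0$. Consider a deterministic method whose iterates lie in $Y$ and which produces an iterate in $V$ on every instance satisfying the Assumptions with these parameters. In the worst case,*
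$$
\text{path length}\ge\frac{2^n(d+1)}{16\sqrt m}\,R,\qquad
\text{iterations}\ge2^{n-2}\max\{d,1\}\Big\lfloor\log_3\frac R{2s\sqrt m}\Big\rfloor .
$$

The first bound is at least $2^n\sqrt{d+1}\,R/(16\sqrt{n+1})$. The second has order $2^n(d+1)L$ when $R/s\ge36m$. In this range, and for $L\ge d$, both bounds of Theorem 1(a) are therefore optimal up to factors polynomial in $n$ and $\ln(d+2)$.

*Proof* Put $t:=\lfloor R/(2\sqrt m)\rfloor$, so that $t\ge2$ and $t\ge R/(4\sqrt m)$. If $n=0$, let $Z$ be the single point of $\mathbb Z^0$. Otherwise, let $Z$ be the image of $\{0\}\times\{0,1\}^{n-1}$ under the unimodular map
$$z\mapsto(z_1+tz_2,\ \dots,\ z_{n-1}+tz_n,\ z_n).$$
Then $|Z|\ge2^{n-1}$. The only integer points of $\operatorname{conv}Z$ are its vertices, the points of $Z$. Two of them are at distance at least $t$: look at the coordinate just before the first one in which their preimages differ.

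Take $y_0=0$ and $Y_0=B(0,R)$. An adversary keeps a box $Q_z$, initially $[-2t,2t]^d$, for each $z\in Z$. Let $S\subseteq B(0,R)$ be the convex hull of the remaining sets $\{z\}\times Q_z$. Their union is exactly $S\cap\Lambda$. Call an iterate a *hit* if it lies in the current set $S$. On a hit, the adversary shrinks or deletes a box so as to exclude the iterate. In all cases, it then returns a halfspace separating the iterate from $S$. Repeated queries get the same answer.

While some box remains with all sides of length at least $2s$, these answers are consistent with the admissible instance in which $V=S$ and $v=0$ on $V$. The method must therefore make another hit. When the adversary would have to delete the last box, it fixes this instance instead.

For the path length, consider the $i$-th hit $(z,x)$ in a given fiber. If $i\le d$, replace the $i$-th side of $Q_z$ by $[t,2t]$ when $x_i\le0$, and by $[-2t,-t]$ otherwise. If $i=d+1$, delete the box. All sides keep length at least $t\ge2s$. There are $|Z|(d+1)\ge2$ hits, and consecutive hits are at distance at least $t$. The path length is thus at least $t|Z|(d+1)/2$, which gives the first bound.

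For the iterations, suppose first that $d\ge1$. On a hit, replace a longest side of the box by one of its two outer thirds, chosen to exclude the iterate. If that third would be shorter than $2s$, delete the box instead. Each box survives $d\lfloor\log_3(2t/s)\rfloor$ hits, which gives the second bound. If $d=0$, apply this construction with $n-1$ integer variables, treating the last variable as continuous. The instances remain admissible because an interval of length two contains an integer. □

### 5.2 Chasing nested sets on mixed-integer points

In the mixed-integer version of nested chasing, a player starts at $y_0\in\Lambda$. It receives closed convex sets $S_1\supseteq S_2\supseteq\cdots$, each meeting $\Lambda$, and must move into $S_i\cap\Lambda$ before seeing the next one. The offline cost is the distance from $y_0$ to the mixed-integer points of the last set. The competitive ratio is the worst ratio of the player's path length to this cost.

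**Corollary 1 (Competitive ratio)** *For $n+d\ge2$ and the Euclidean norm, the best deterministic competitive ratio lies between $2^n(d+1)/(16\sqrt m)$ and $O(P\sqrt{m\ln m})$. It is therefore $2^n\sqrt{d+1}$ up to factors polynomial in $n$ and $\ln(d+2)$.*

*Proof* The lower bound follows by requesting the successive sets $S$ from the proof of Theorem 2.

For the upper bound, fix a radius $R$ and run Algorithm 1 with $K=S_i\cap B(y_0,R)$. Replace each oracle call by a move to any point of $A_\nu\cap\Lambda$, followed by a wait until a request excludes that point. Such a point exists by Lemma 5(i) and (F1). Lemmas 4, 5(i), 6 and 7 use neither Assumption (iii) nor the centrality of the iterates. The player thus travels $O(P\sqrt{m\ln m})R$ until $K\cap\Lambda$ is empty.

Start with $R$ equal to the offline cost at the first request that excludes $y_0$, and double $R$ whenever $K\cap\Lambda$ is empty. The radii used sum to at most four times the final offline cost. □

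## 6 Conclusion and perspectives

Under Assumptions (i)–(iii), a Benders method can have a path length independent of the accuracy while using a nearly optimal number of iterations. For large $R$ and $L\ge d$, the path length can be nearly optimal as well. Projection from a single stability center does not give this guarantee, whereas a hierarchy of centers at decreasing scales does.

Two questions remain. The first concerns moderate accuracies: when $L$ is a fractional power of $d$, Theorem 1 nearly attains either lower bound, but we have not attained both at once. The second is computational. Our method uses exact centroids and lattice widths, and searches over wide flats. It would be useful to know whether mixed-integer quadratic masters, combined with the schedule of Lemma 8, can give similar guarantees.

## Appendix: proofs of the geometric lemmas

If $F$ is a point, Lemmas 1 and 2 are immediate. We assume below that it has positive dimension.

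*Proof (of Lemma 1)* Put $\alpha=a/r^2$, and let $\bar\mu$ be $\mu$ conditioned on $D_i$. Consider the function
$$\xi\mapsto\ln\int e^{\xi^\top(y-p_i)}\,d\bar\mu(y).$$
Its value and gradient vanish at $0$. Its Hessian is the covariance of a shifted Gaussian law conditioned on $D_i$, which is at most $I/\alpha$ by (F3). So the function is at most $\|\xi\|^2/(2\alpha)$. Restricting the integral to $D_{i+1}$ and applying Jensen's inequality gives
$$
\ln\bar\mu(D_{i+1})+\xi^\top(p_{i+1}-p_i)\le\|\xi\|^2/(2\alpha).
$$
With $\xi=\alpha(p_{i+1}-p_i)$, this becomes
$$\|p_{i+1}-p_i\|^2\le\frac2\alpha\ln\frac{\mu(D_i)}{\mu(D_{i+1})}.$$
Summing over $i$ and applying the Cauchy–Schwarz inequality proves the lemma. □

*Proof (of Lemma 2)* The set $(1-\tau)p+\tau A$ has lattice width at least $m^3$, so it meets $\Lambda$ by (F1). Let $y=(1-\tau)p+\tau a$ be a point of this intersection, with $a\in A$. The map $\psi(x)=(1-\tau)x+\tau a$ sends $A$ into $A$ and $p$ to $y$. Its Jacobian on $F$ is at least $(1-\tau)^m\ge15/16$. By convexity, $\phi(\psi(x))\le\phi(x)+1/16$ on $A$.

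Let $H$ be a closed halfspace of $F$ that contains $y$ and misses $A'$. Then $\psi^{-1}(H)$ is a halfspace containing $p$. By (F2) and a change of variables,
$$
\mu(A\cap H)\ge\tfrac{15}{16}\,e^{-1/16}\,\mu\big(A\cap\psi^{-1}(H)\big)\ge\tfrac{15}{16}\,e^{-17/16}\,\mu(A)\ge\tfrac14\,\mu(A).\qquad\square
$$

*Proof (of Lemma 3)* Let $E$ be the direction of $F$. The form $u$ maps $E\cap\mathbb Z^n$ onto $\mathbb Z$. Otherwise we could divide its restriction by an integer greater than one, extend the result to $\mathbb Z^n$, and obtain a smaller width. Hence $F'$ is a flat of rank $k-1$. Moreover, the volume of a subset of $F$ is the integral over $t$ of the volumes of its slices $\{u=t\}$, normalized as in $F'$.

The interval $u(A')$ has length at least $0.9w$ and lies in $u(A)$, which has length $w\ge8$. Therefore
$$
[h-w/3,\ h+w/3]\subseteq u(A')\subseteq[h-2w/3,\ h+2w/3].
$$
Choose $a_\pm\in A'$ with $u(a_\pm)=h\pm w/3$. Put $a_0=(a_++a_-)/2$ and $f=3(a_+-a_-)/(2w)$, so that $u(f)=1$. Let $S=A'\cap F'$, and let
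$$\Pi(y)=y-(u(y)-h)f$$
be the projection onto $F'$ along $f$. For $y\in A'$, the point $a_0-\frac12(u(y)-h)f$ lies on the segment $[a_-,a_+]$. Hence
$$
\tfrac13\Pi(y)+\tfrac23a_0=\tfrac13y+\tfrac23\big(a_0-\tfrac12(u(y)-h)f\big)\in S,
$$
that is,
$$
\Pi(A')\subseteq3S-2a_0. \tag{11}
$$
By (11), every slice of $A'$ has volume at most $3^m\operatorname{vol}_{F'}(S)$, so $\operatorname{vol}_F(A')\le3^mw\operatorname{vol}_{F'}(S)$. The two cones with base $S$ and apexes $a_\pm$ give
$$\operatorname{vol}_F(A')\ge\frac{2w}{3(k+d)}\operatorname{vol}_{F'}(S)\ge\frac w{2m}\operatorname{vol}_{F'}(S).$$
These are the volume bounds. If the volumes vanish, the bounds are to be read in this product form.

If $k=1$, then $w_{F'}(S)=+\infty$ because $a_0\in S$. Otherwise, let $u'\in\mathbb Z^n$ be nonconstant on $F'$, and let $q$ be an integer nearest to $u'(f)$. The integer form $u'-qu$ is nonconstant on $F$, and
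$$
(u'-qu)(y)=u'(\Pi(y))+(u(y)-h)(u'(f)-q)-qh .
$$
With (11), this gives
$$0.9w\le\operatorname{wd}_{u'-qu}(A')\le3\operatorname{wd}_{u'}(S)+w/2.$$
Thus $\operatorname{wd}_{u'}(S)\ge2w/15\ge w/8$. □
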